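# Ideal selection of complex wavelet coefficients in real nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A real signal can be denoised by thresholding its complex wavelet coefficients, inverting the transform and discarding the imaginary part. With real wavelets, hard thresholding comes within a logarithmic factor of the best fixed choice of coefficients to keep. We show that this guarantee fails for every complex Daubechies wavelet. For the periodic decimated transform of $n$ observations with bounded signal to noise ratio, the worst-case factor is $n^{\tau/4+o(1)}$, where $\tau\in(0,1)$ is determined by the wavelet filter. The reason is that discarding the imaginary part can square the relative error. The lower bound uses signals that depend on $n$. It holds for every keep-or-kill rule that retains all coefficients above a level $n^{o(1)}$, whatever else it retains. If the ideal estimator may also refit its coefficients, the factor becomes $n^{\tau/2+o(1)}$. A penalised search over subsets attains either ideal risk up to a logarithmic factor.

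*Keywords:* Complex-valued wavelets; Ideal risk; Lower bounds; Oracle inequality; Tight frames.

## 1 Introduction

Suppose that we wish to recover $g\in\mathbb R^n$, where $n=2^J$, from data

$$y=g+e,\qquad e\sim N_n(0,I_n).\tag{1}$$

The noise level is known and has been scaled to one. Barber and Nason (2004) proposed shrinking the coefficients of $y$ in a basis of complex Daubechies wavelets (cDws) and reporting the real part of the reconstruction. Their complex multiwavelet style (CMWS) hard thresholding rule did very well in simulations, and they bounded its risk on a single coefficient.

Summing bounds of that kind controls the error *before* the imaginary part is discarded. In this article we ask how much better one can do by choosing the retained coefficients with the final, real, estimate in mind. The answer is a power of $n$, which we determine exactly. In particular, there are signals for which keeping $O(\log n)$ coefficients gives total squared error risk $O(\log n)$, while CMWS hard thresholding has risk $n^{\tau/4+o(1)}$. On these signals a good keep-or-kill rule must kill some coefficients that stand a power of $n$ above the noise.

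Section 2 fixes notation, reviews earlier work and introduces $\tau$. Section 3 contains the main results, and section 4 bounds $\tau$ for the shortest cDw. Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 Complex wavelets and ideal risks

### 2.1 Complex Daubechies wavelets

A Daubechies filter with $N$ vanishing moments is a polynomial $H(z)=\sum_{k=0}^{2N-1}h_kz^k=(1+z)^Nq(z)$ with $H(1)=\sqrt2$ and

$$|q(e^{i\xi})|^2=2^{1-2N}\sum_{l=0}^{N-1}\binom{N-1+l}{l}\sin^{2l}(\xi/2);\tag{2}$$

see Daubechies (1992), Lawton (1993) and Lina and Mayrand (1995). **Throughout, we fix such a filter whose coefficients are not all real.** This forces $N\ge3$. The polynomial $q$ has degree $N-1$, and $q(0)\neq0$. By (2),

$$0<|q(z)|^2\le4^{-N}\binom{2N}{N}\le 5/16\qquad(|z|=1).\tag{3}$$

The orthogonality relation for $H$ implies that $q(z)$ and $q(-z)$ have no common zero.

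Let $\phi_{J,k}$ be the coordinate vectors and put $\tilde h_l=(-1)^l\bar h_{2N-1-l}$. Define

$$\phi_{j,k}=\sum_lh_{l-2k}\phi_{j+1,l},\qquad\psi_{j,k}=\sum_l\tilde h_{l-2k}\phi_{j+1,l},$$

with locations at level $j$ read modulo $2^j$. The constant vector $\phi_{0,0}$ and the $\psi_{j,k}$, $0\le j<J$, form an orthonormal basis $\{\psi_\nu\}$ of $\mathbb C^n$. We write $d_\nu$, $d^*_\nu$ and $\varepsilon_\nu$ for the coefficients of $g$, $y$ and $e$. For a set $S$ of indices, $V(S)$ is the complex span of $\{\psi_\nu:\nu\in S\}$ and $P_S$ is the orthogonal projection onto it.

### 2.2 Selection rules and ideal risks

A *keep-or-kill rule* chooses a set $\hat S$ from the data and returns $\hat g=\operatorname{Re}P_{\hat S}y$. Its risk is $E\|\hat g-g\|^2$.

Regard $d_\nu^*$ as a real bivariate vector with covariance matrix $\Sigma_\nu$. CMWS hard thresholding, which builds on Downie and Silverman (1998), keeps the scaling coefficient and all levels coarser than a fixed $j_0$. It keeps any other coefficient when

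$$\theta_\nu=d_\nu^{*T}\Sigma_\nu^{-1}d_\nu^*>\lambda=2\log n.$$

We denote its risk by $R_{\rm MH}(g)$.

Let $\Pi_S$ be the orthogonal projection of $\mathbb R^n$ onto $\operatorname{Re}V(S)$. We consider three ideal risks:

$$\begin{aligned}
R_{\rm coef}(g)&=\min_SE\|P_Sy-g\|^2=\sum_\nu\min(|d_\nu|^2,1),\\
R_{\rm sel}(g)&=\min_SE\|\operatorname{Re}P_Sy-g\|^2,\\
R_{\rm fit}(g)&=\min_SE\|\Pi_Sy-g\|^2.
\end{aligned}$$

The second is the risk of the best fixed selection under the reconstruction that CMWS uses. The third allows least squares refitting. For real wavelets all three coincide, and hard thresholding has risk $O(\log n)(1+R_{\rm coef})$ (Donoho and Johnstone, 1994).

The real and imaginary parts of the $\psi_\nu$ form a tight frame of $\mathbb R^n$. Oracle inequalities for frame thresholding, such as that of Haltmeier and Munk (2014), use the analogue of $R_{\rm coef}$. The work closest to ours is by De Canditiis *et al.* (2013). They compute the risk of a fixed selection after reconstruction, note that the best selection depends on the correlations in the frame, and report gains in simulations with Gabor frames. Cosentino *et al.* (2017) start from the same ideal risk and replace it by a tractable upper bound. We know of no earlier determination of the size of the gap between these benchmarks for wavelets.

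We work over $\mathcal G_n=\{g\in\mathbb R^n:\|g\|^2\le r^2n\}$, where $r>0$ is fixed and bounds the root signal to noise ratio. Positive constants $c,C$ may change from line to line. They depend only on the filter, $r$, $j_0$ and the exponents named in each statement. All statements are for sufficiently large $n$.

### 2.3 Sparsity of real and imaginary parts

If $u$ has few non-zero coefficients, $\operatorname{Re}u$ and $\operatorname{Im}u$ usually have many. Their sizes are governed by the coefficients $q_k^{(m)}$ of $q(z)q(z^2)\cdots q(z^{2^{m-1}})$.

**Proposition 1** *For $p>0$ the limit $\rho(p)=\lim_{m\to\infty}(\sum_k|q^{(m)}_k|^p)^{1/m}$ exists. It is continuous and strictly decreasing in $p$, and $\rho(\tau)=1$ for a unique $\tau\in(0,1)$.*

*Proof: See appendix A.*

**Proposition 2** *Let $S$ be non-empty and $u\in V(S)$.*

*(a) If $\tau<p\le1$ then*

$$\sum_\nu|\langle\operatorname{Im}u,\psi_\nu\rangle|^p\le C(|S|J)^{1-p/2}\|\operatorname{Im}u\|^p,$$

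*and likewise with $\operatorname{Re}$ in place of $\operatorname{Im}$.*

*(b) Suppose that all wavelets in $S$ have level below $j$, where $2^j\le n^{1/5}$, that $u$ has mean zero, and that $\|u\|\le r\sqrt n$. Put $A=2^{-j(N-1/2)}\|u\|/(|S|J)$. Then $\|\operatorname{Im}u\|\ge cA$. Moreover, if $0<p<\tau$ and $1\le t\le cA$, at least $c(A/t)^p$ coefficients of $\operatorname{Re}u$ have modulus $t$ or more.*

*Proof: See appendix B.*

The function $\rho$ is a power of a $p$-norm joint spectral radius (Jia, 1995). Part (a) is an inequality of Bernstein type; compare Jia (1993) for wavelet bases and Gribonval and Nielsen (2011) for frames. It matters here that its right-hand side involves $\|\operatorname{Im}u\|$, which may be far smaller than $\|u\|$.

## 3 How far can thresholding be improved?

### 3.1 Discarding the imaginary part can square the error

For real $g$ and any $S$,

$$\|g-P_Sg\|^2=\langle g-\operatorname{Re}P_Sg,\,g\rangle\le\|g-\operatorname{Re}P_Sg\|\,\|g\|.\tag{4}$$

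So taking the real part can at best square the relative error. This extreme occurs, up to logarithmic factors, with very small sets $S$.

**Theorem 1** *There are signals $g_n\in\mathcal G_n$ of mean zero and sets $S_n$ with $|S_n|\le C\log n$ such that*

$$\|g_n-\operatorname{Re}P_{S_n}g_n\|^2\le C,\qquad\|\operatorname{Im}P_{S_n}g_n\|^2=n^{1/2+o(1)}.$$

*For each $0<p<\tau$, and uniformly in $1\le t\le n^{1/5}$, at least $(n^{1/4}/t)^p$ coefficients of $g_n$ have modulus $t$ or more.*

The proof is in appendix C, and its idea is geometric. The matrix $\operatorname{Re}P_S$ averages the projections onto $V(S)$ and its conjugate. If these spaces have a principal angle $2\vartheta$, the unit bisector is at distance $\sin\vartheta$ from each, but at distance $\sin^2\vartheta$ from the average of its two projections. Both spaces approximate splines well, and this supplies a small angle. A related gain in approximation order is familiar from cycle-spinning (Coifman and Donoho, 1995).

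### 3.2 Rules that keep all large coefficients

Since errors can cancel in the real part, a lower bound on risk cannot be obtained by adding up errors of individual coefficients. A rule might even retain extra coefficients in order to cancel the noise in others. The next result limits such cancellation.

**Proposition 3** *Let $g\in\mathbb R^n$ and let $S_0$ be a fixed non-empty set. With probability at least $1/2$,*

$$\|\operatorname{Re}P_Sy-g\|^2\ge|S_0|(\log n)^{-C}\quad\text{simultaneously for all }S\supseteq S_0.$$

*Proof: See appendix D.*

Call a keep-or-kill rule a *$t$-rule* if it always keeps every coefficient with $|d_\nu^*|>t$. Its other decisions may use the data in any way, for instance through blocks or trees. Since $\operatorname{tr}\Sigma_\nu=1$ we have $\theta_\nu\ge|d_\nu^*|^2$, so CMWS hard thresholding is a $\sqrt\lambda$-rule. We can now state our main result.

**Theorem 2** *Let $(R_*,\kappa)$ be either $(R_{\rm sel},1/4)$ or $(R_{\rm fit},1/2)$.*

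*(a) Let $\tau<p\le1$. For every $g\in\mathcal G_n$, with $R=1+R_*(g)$,*

$$R_{\rm MH}(g)\le C(\log n)^2\,R\,(n/R)^{\kappa p}.$$

*(b) For each $\gamma\in[0,1)$ there are $g_n\in\mathcal G_n$ with $R_*(g_n)\le Cn^\gamma\log n$ such that, whenever $t_n=n^{o(1)}$, every $t_n$-rule has risk at least $n^{\gamma+(1-\gamma)\kappa\tau-o(1)}$ at $g_n$.*

*In particular,*

$$\sup_{g\in\mathcal G_n}\frac{R_{\rm MH}(g)}{1+R_{\rm sel}(g)}=n^{\tau/4+o(1)},\qquad\sup_{g\in\mathcal G_n}\frac{R_{\rm MH}(g)}{1+R_{\rm fit}(g)}=n^{\tau/2+o(1)}.\tag{5}$$

Thus the exponent in (a) is sharp at every polynomial size of the ideal risk. Changing the threshold does not restore a logarithmic guarantee.

**Corollary 1** *If $\lambda=2\log n$ is replaced by any non-random sequence of thresholds, the first supremum in (5) is at least $n^{\tau/(4+2\tau)-o(1)}$.*

Both results are proved in appendix E.

Barber and Nason also consider shrinkage that alters phases. Our proof of (a) with $\kappa=1/4$ works when $R_*$ is the minimum of $|S|+\|g-\operatorname{Re}u\|^2$ over all $S$ and all $u\in V(S)$ with $\|u\|\le\|g\|$. So, if each retained coefficient is charged one unit of variance, ideal phase-altering shrinkage has the same exponent as ideal selection.

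### 3.3 Attaining the ideal risks

Neither benchmark needs an oracle. The following is an application of the usual penalisation argument (Birgé and Massart, 2001; Baraud *et al.*, 2014), proved in appendix F.

**Theorem 3** *Let $(M_S,R_*)$ be either $(\operatorname{Re}P_S,R_{\rm sel})$ or $(\Pi_S,R_{\rm fit})$. Let $\hat S$ minimise $\|y-M_Sy\|^2+12|S|\log(2n)$ over all $S$. Then, for every $g\in\mathbb R^n$,*

$$E\|M_{\hat S}y-g\|^2\le\{4+96\log(2n)\}R_*(g)+24.$$

The first of these estimators differs from CMWS only in the coefficients it keeps. As $R_{\rm sel}\le R_{\rm coef}$, it satisfies the familiar logarithmic oracle inequality. On the signals of theorem 1 its risk is $O(\log^2n)$, against $n^{\tau/4+o(1)}$ for CMWS hard thresholding.

## 4 The Lawton wavelet

For $N=3$ there is one cDw up to conjugation, given by

$$q(z)=\tfrac{\sqrt2}{64}\{(14+2i\sqrt{15})z-(3+i\sqrt{15})(1+z^2)\}.$$

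The two $2\times2$ matrices of appendix A both have determinant of modulus $|q_0q_1|=\sqrt6/64$. Since $\|B\|\ge|\det B|^{1/2}$, equation (6) gives $\rho(p)\ge2(\sqrt6/64)^{p/2}$.

In the other direction, $q$ has autocorrelation sequence $(3,-18,38,-18,3)/256$. Hence the autocorrelations of $q^{(m)}$ at lags 0 and 1 are updated, as $m$ increases, by the matrix

$$\frac1{256}\begin{pmatrix}38&6\\-18&-18\end{pmatrix},$$

whose eigenvalues are $9/64$ and $-1/16$. So $\rho(2)\le9/64$, and Hölder's inequality gives $\rho(p)\le2(9/128)^{p/2}$. The two bounds yield

$$0.424<\tau<0.523.$$

The first factor in (5) therefore eventually lies between $n^{0.106}$ and $n^{0.131}$, and the second between $n^{0.212}$ and $n^{0.262}$.

## 5 Conclusions and discussion

For real signals and complex wavelets, the size of a coefficient does not determine whether it should be kept. Barber and Nason suggested that correlations between different coefficients could be used to improve their rules. Those correlations are determined by the matrix with entries $\langle\bar\psi_\nu,\psi_{\nu'}\rangle$, which is $WW^T$ in their notation. By proposition 2, the largest row sum of the $p$th powers of its moduli is $O(\log n)$ for $p>\tau$, and grows at least like a power of $n$ for $p<\tau$. Theorem 2 converts this critical exponent into the largest improvement available from ideal selection or refitting.

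The results are asymptotic, and the extremal signals change with $n$. They do not conflict with the good performance of CMWS on standard test functions. We have not treated cycle-spinning, averaging over wavelets or posterior mean rules. Finally, the search in theorem 3 is combinatorial, and it would be useful to have a fast algorithm with the same guarantee.

## A Proof of proposition 1

For a sequence $a\in\mathbb C^{\mathbb Z}$ put $(Ua)_i=\sum_kq_{i-2k}a_k$. The *window* of $a$ at $k$ is $(a_k,a_{k-1},\dots,a_{k-N+2})^T$. For $0\le i<2^m$, the window of $U^ma$ at $2^mk+i$ is obtained from the window of $a$ at $k$ by multiplying by

$$B_{m,i}=\big(q^{(m)}_{2^ml'-l+i}\big)_{l,l'=0}^{N-2}.$$

The $B_{m,i}$ are the $2^m$ products of length $m$ in $B_{1,0}$ and $B_{1,1}$.

These matrices are invertible. Indeed, suppose $x^TB_{1,i}=0$ and let $X(z)=\sum_lx_lz^l$. Then all coefficients of one parity in $X(z)q(z)$ vanish, so $X(z)q(z)=\pm X(-z)q(-z)$. Hence $q(z)$ divides $X(-z)$, whose degree is at most $N-2$, and so $X=0$.

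Let $Z_m(p)=\sum_i\|B_{m,i}\|^p$, using the operator norm. Each coefficient of $q^{(m)}$ appears between 1 and $N-1$ times among these matrices. Therefore

$$c\sum_k|q_k^{(m)}|^p\le Z_m(p)\le C\sum_k|q^{(m)}_k|^p.\tag{6}$$

As $Z_m(p)$ is submultiplicative in $m$, the limit $\rho(p)=\lim Z_m(p)^{1/m}$ exists.

Parseval's identity and (3) give $Z_m(2)\le C(5/16)^m$. Together with invertibility, this shows that, for some $\beta\in(0,1)$,

$$\beta^m|w|\le|B_{m,i}w|\le C2^{-2m/3}|w|,\qquad Z_m(1)\le C(5/8)^{m/2}.\tag{7}$$

Set $\rho(0)=2$. For $0\le p<p'$ it follows that $\beta^{p'-p}\le\rho(p')/\rho(p)\le2^{-2(p'-p)/3}$. Since also $\rho(1)<1$, the proposition follows. ∎

## B Proof of proposition 2

### B.1 Two algebraic lemmas

The first lemma adapts the cycle argument used in wavelet theory (Daubechies, 1992, section 6.3). Invariant subspaces of matrices such as $B_{1,i}$ are studied more generally by Protasov (2007).

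**Lemma 1** *Let $\mathcal F$ be a non-zero shift-invariant space of finitely supported linear functionals on $\mathbb C^{\mathbb Z}$, with common kernel $\mathcal E$. If $U\mathcal E\subseteq\mathcal E$, then $\mathcal F$ contains every finitely supported functional.*

**Proof:** Identify $a\mapsto\sum f_ka_k$ with $\sum f_kz^k$. Then $\mathcal F$ is an ideal of Laurent polynomials, generated by some $G\ne0$. Let $\mathcal Z$ be the finite set of non-zero roots of $G$. Thus $\zeta\in\mathcal Z$ exactly when $(\zeta^k)_k\in\mathcal E$. It suffices to show that $\mathcal Z$ is empty.

If $\eta^2=\zeta\in\mathcal Z$, then $U$ maps $(\zeta^k)$ to the sequence

$$\tfrac12q(1/\eta)\eta^k+\tfrac12q(-1/\eta)(-\eta)^k.$$

By shift invariance both terms lie in $\mathcal E$, and at least one is non-zero. So each element of $\mathcal Z$ has a square root in $\mathcal Z$. By counting, each has exactly one, and squaring permutes $\mathcal Z$. Hence $\mathcal Z$ lies on the unit circle. But then (3) shows that both terms are non-zero, so both square roots lie in $\mathcal Z$. This is a contradiction. ∎

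**Lemma 2** *The matrices $B_{1,0}$ and $B_{1,1}$ have no common invariant subspace other than $\{0\}$ and $\mathbb C^{N-1}$.*

**Proof:** Let $K$ be a proper invariant subspace. The space of sequences with all windows in $K$ is mapped into itself by $U$. Apply lemma 1 to the span of the functionals defining this space. We find an $M$ such that, whenever $2M+1$ consecutive windows of any sequence lie in $K$, the middle one is zero.

For $w\in K$, the vectors $B_{m,i}w$ are $2^m$ consecutive windows in $K$. For large $m$ one of them is zero, so $w=0$. ∎

### B.2 Free cells

Place the coordinates at the points $i/n$ of the circle $\mathbb R/\mathbb Z$. The *cell* $(j,k)$ is $[k2^{-j},(k+1)2^{-j})$. The vectors $\phi_{j,k}$ and $\psi_{j,k}$ are supported on the *arc* formed by the cells $(j,k),\dots,(j,k+2N-2)$. We extend all sequences periodically, so that local calculations take place on the line.

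Fix $S$ and $u\in V(S)$. A cell of level $j$ is *free* if it meets the arc of no wavelet in $S$ of level $j$ or more. Descendants of free cells are free. Each member of $S$ prevents at most $2N-1$ cells per level from being free. Hence there are at most $C|S|J$ cells that are not free, and at most $C|S|J$ maximal free cells. The latter are disjoint.

Let $c_{j,k}=\langle u,\phi_{j,k}\rangle$, and let $\Delta$ be the backward difference in $k$. For $Q=(j,k)$, let $w_Q$ be the window of $\Delta^Nc_j$ at $k$. It is a function of $c_{j,k-2N+2},\dots,c_{j,k}$. These are the coefficients that determine $u$ on $Q$ when $Q$ is free.

**Lemma 3** *There is a constant $m_0$ for which the following hold.*

*(a) If $Q$ is free, the windows of its descendants $m$ levels down are the vectors $B_{m,i}w_Q$.*

*(b) If the cells $Q$ forming the arc of $\psi_\nu$ are all free, then $|\langle\operatorname{Im}u,\psi_\nu\rangle|\le C\sum_Q|w_Q|$.*

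*(c) If $Q$ is free and has level at most $J-m_0$, then some $\psi_\nu$ supported in $Q$ satisfies*

$$|\langle\operatorname{Re}u,\psi_\nu\rangle|=|\langle\operatorname{Im}u,\psi_\nu\rangle|\ge c|w_Q|.$$

*Consequently $\sum|w_Q|^2\le C\|\operatorname{Im}u\|^2$ over any disjoint family of such cells.*

**Proof:** (a) No wavelet terms enter the scaling coefficients needed for a child of $Q$. These coefficients are therefore $c_{j+1,i}=\sum_kh_{i-2k}c_{j,k}$. Now use $(1-z)^NH(z)=(1-z^2)^Nq(z)$ and iterate.

In (b) and (c) the relevant wavelets satisfy $\langle u,\psi_\nu\rangle=0$. Hence

$$|\langle\operatorname{Re}u,\psi_\nu\rangle|=|\langle\operatorname{Im}u,\psi_\nu\rangle|=\tfrac12|\langle u,\bar\psi_\nu\rangle|.\tag{8}$$

(b) On the arc, $u$ is determined by $4N-3$ consecutive scaling coefficients. A polynomial coefficient sequence of degree below $N$ produces a polynomial vector of degree below $N$, which both $\psi_\nu$ and $\bar\psi_\nu$ annihilate. Subtract the polynomial that matches the first $N$ coefficients. What remains of each coefficient is at most $C\sum_Q|w_Q|$ in modulus. The Cauchy–Schwarz inequality and (8) give the claim.

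(c) We first work with the father and mother wavelets $\phi,\psi$ on the line, both supported on $[0,2N-1]$. For an arbitrary sequence $(c_k)$, put $v=\sum_kc_k\phi(\cdot-k)$ and

$$F_{l,k}=\int v(x)\,2^{l/2}\psi(2^lx-k)\,dx,\qquad l\ge0,\ k\in\mathbb Z.$$

Note that there is no conjugation here. These functionals vanish on polynomial sequences of degree below $N$, so they are finitely supported functionals of $a=\Delta^Nc$. Their span is shift invariant, and $F_{l,k}(Ua)=F_{l+1,k}(a)$.

They are not all zero. Otherwise $\bar\phi$ would be orthogonal to all wavelets of non-negative level, and so equal to a finite sum $\sum_k\alpha_k\phi(\cdot-k)$. Orthonormality of the translates of $\bar\phi$ allows only one non-zero $\alpha_k$. Comparing supports and integrals gives $\bar\phi=\phi$, which would make the filter real.

By lemma 1, the window $w$ of $a$ at 0 is a linear function of finitely many $F_{l,k}(a)$. Say that their wavelets are supported in $[-M,M]$. Apply this statement to the window of $U^ma$ at $2^{m-1}$, where $2^{m-1}\ge M$, and invert $B_{m,2^{m-1}}$. It follows that $w$ is determined by a finite family of $F_{l,k}(a)$ whose wavelets are supported in $[0,1]$. Each of these involves only $c_{-2N+2},\dots,c_0$, and so depends only on $w$. The family therefore equals $\Gamma w$ for an injective matrix $\Gamma$.

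Now let $Q$ be a free cell of level $J-m$, and take the discrete wavelets in the same positions relative to $Q$. By the polynomial property used in (b), the numbers $\langle u,\bar\psi_\nu\rangle$ equal $\Gamma_mw_Q$, for a matrix $\Gamma_m$ depending only on $m$.

As $m\to\infty$, the discrete scaling vectors and wavelets, rescaled as step functions, converge in $L_2$ to their continuous versions. (Their Fourier transforms converge pointwise and all norms are one.) Hence $\Gamma_m\to\Gamma$, so $|\Gamma_mw|\ge c|w|$ for $m\ge m_0$. With (8), this proves (c). ∎

### B.3 Proof of part (a)

Call a cell *good* if it lies in a maximal free cell of level at most $J-m_0$. At most $C|S|J$ cells are not good. Hence all but $C|S|J$ basis vectors are wavelets whose arcs consist of good cells. The exceptional vectors satisfy the required bound by the inequalities of Hölder and Bessel.

By lemma 3(a) and (b), the others contribute at most

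$$C\sum_Q|w_Q|^p\sum_{m\ge0}Z_m(p),$$

where $Q$ runs over the maximal free cells of level at most $J-m_0$. The series converges because $p>\tau$. Hölder's inequality and lemma 3(c) bound the first sum by $C(|S|J)^{1-p/2}\|\operatorname{Im}u\|^p$. Replacing $u$ by $iu$ gives the statement for real parts. ∎

### B.4 Proof of part (b)

*Finding a large window.* The sequence $c_j$ has period $2^j$, and over one period it has sum zero and Euclidean norm $\|u\|$. Any periodic sequence $x$ with sum zero satisfies $\|x\|_\infty\le\|\Delta x\|_1$. Using this $N$ times gives

$$\|u\|\le2^{j(N-1/2)}\|\Delta^Nc_j\|_1.$$

All cells of level $j$ are free. By lemma 3(a) and the bound on $Z_m(1)$ in (7), $\|\Delta^Nc_j\|_1$ is at most $C\sum|w_Q|$, summed over maximal free cells. So some free cell $Q_0$ of level at most $j$ has $|w_{Q_0}|\ge cA$. Lemma 3(c) gives $\|\operatorname{Im}u\|\ge cA$.

*A splitting rule.* For $w\ne0$, lemma 2 shows that the vectors $B_{l,k}w$ with $0\le l\le N-2$ span $\mathbb C^{N-1}$. Indeed, the span grows strictly with the maximum length until it is invariant. By compactness,

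$$\max_{l\le N-2,\,k}|MB_{l,k}w|\ge c\|M\|\,|w|$$

for all square matrices $M$ and all $w$. Raise this to the power $p$ and sum over $M=B_{m,i}$. Since $p<\tau$, we have $Z_m(p)\to\infty$. We can therefore fix $m\ge1$ so that every $w$ admits $l\le N-2$ and $k$ with

$$\sum_i|B_{m,i}B_{l,k}w|^p\ge|w|^p.\tag{9}$$

*Counting.* Let $1\le t'\le|w_{Q_0}|$. Starting from $Q_0$, repeatedly replace any cell with $|w_Q|\ge t'$ by the $2^m$ disjoint descendants appearing in (9).

We have $|w_{Q_0}|\le C\sqrt n$. By (7), a cell $l'$ levels below $Q_0$ can be split only if $2^{l'}\le Cn^{3/4}$. As $2^j\le n^{1/5}$, the process stops before reaching level $J-m_0$.

The final cells are disjoint and satisfy $\beta^{m+N}t'\le|w_Q|<t'$. By (9), the sum of $|w_Q|^p$ has never decreased, so there are at least $(|w_{Q_0}|/t')^p$ of them. By lemma 3(c), each supplies a different coefficient of $\operatorname{Re}u$ of modulus at least $ct'$. Take $t'$ to be a suitable constant multiple of $t$. ∎

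## C Proof of theorem 1

Let $j$ be the least integer with $2^{j(4N-2)}\ge n$. Then $2^{-j(N-1/2)}$ is of exact order $n^{-1/4}$, and $2^j\le2n^{1/10}$. Let $S$ consist of the constant vector and the wavelets of level below $j$ whose closed arcs contain $0$ or $1/2$. Thus $|S|\le CJ$.

The real symmetric matrix $L=I_n-\operatorname{Re}P_S$ annihilates constants. For real $x$ it satisfies $\langle Lx,x\rangle=\|x-P_Sx\|^2$.

Let $f$ be the periodic $C^{N-2}$ spline of mean zero whose derivative of order $N-1$ equals $1$ on $(0,1/2)$ and $-1$ on $(1/2,1)$. Put $x_i=n^{-1/2}f(i/n)$. Since $f(\cdot+1/2)=-f$, the vector $x$ has mean zero. Also $\|x\|\ge c$.

A wavelet coefficient of $x$ vanishes unless the closed arc contains $0$ or $1/2$. On an arc of level $l$, $f$ is within $C2^{-l(N-1)}$ of a Taylor polynomial of degree $N-2$. So level $l$ has at most $4N$ non-zero coefficients, each of modulus at most $C2^{-l(N-1/2)}$. Summing over $l\ge j$ gives $\langle Lx,x\rangle\le Cn^{-1/2}$.

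Hence $L$ has a real eigenvector $g$ of mean zero with eigenvalue $\mu\in[0,Cn^{-1/2}]$. Scale it so that $\|g\|=r\sqrt n$, and put $u=P_Sg$. Then $\operatorname{Re}u=(1-\mu)g$ and $\|u\|^2=(1-\mu)r^2n$. Therefore

$$\|g-\operatorname{Re}u\|^2=\mu^2r^2n\le C,\qquad\|\operatorname{Im}u\|^2=\mu(1-\mu)r^2n\le Cn^{1/2}.$$

Proposition 2(b) applies to $u$ with $A\ge cn^{1/4}/J^2$. This gives the lower bound on $\|\operatorname{Im}u\|$. Using it with an exponent strictly between $p$ and $\tau$, to absorb constants and logarithms, gives the count for $\operatorname{Re}u$, and hence for $g$. ∎

## D Proof of proposition 3

### D.1 Real test vectors

For each $\nu$ there is a normalised indicator $b_\nu$ of a cell such that $|\langle\psi_\nu,b_\nu\rangle|^2\ge c_1$, where $c_1>0$ is a constant.

To see this, note that the continuous wavelet has non-zero integral over some dyadic interval. So does each of the finitely many periodised wavelets whose arcs wrap over themselves. The $L_2$ convergence used in lemma 3 then gives the claim when $J-j$ is large. When $J-j$ is bounded, $\psi_{j,k}$ has boundedly many non-zero entries and a single coordinate suffices. For the constant vector, use the whole circle.

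Let $\mathcal N(\nu)$ index the non-zero coefficients of $b_\nu$. An indicator has at most two jumps, so $|\mathcal N(\nu)|\le D$ for an integer $D\le CJ$.

### D.2 Reduction to a small family of sets

Given $S\supseteq S_0$, let $T$ be the smallest set containing $S_0$ such that $\mathcal N(\nu)\cap S\subseteq T$ for every $\nu\in T$. Then $T\subseteq S$.

Let $\Lambda_T$ be the orthogonal projection onto the span of $\{b_\nu:\nu\in T\}$. These vectors are real and orthogonal to $V(S\setminus T)$, so they are also orthogonal to $\operatorname{Re}P_{S\setminus T}y$. Hence

$$\|\operatorname{Re}P_Sy-g\|\ge\|X_T\|,\qquad X_T=\Lambda_T(\operatorname{Re}P_Ty-g).\tag{10}$$

At most $(eD)^s$ sets $T$ of size $s$ can arise in this way. Indeed, explore $T$ from $S_0$ by a breadth-first search with a fixed ordering. At each index $\nu$, record which members of $\mathcal N(\nu)$ are newly added. This describes $T$ by a binary string of length $Ds$ containing at most $s$ ones.

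### D.3 Bounding the probability

Fix $T$ of size $s$. The symmetric matrix $\Lambda_T(\operatorname{Re}P_T)\Lambda_T$ has rank at most $s$ and eigenvalues in $[0,1]$. Its trace is $\sum_{\nu\in T}\|\Lambda_T\psi_\nu\|^2\ge c_1s$. So at least $c_1s/2$ of its eigenvalues are $c_1/2$ or more. The same then holds for the singular values of $\Lambda_T\operatorname{Re}P_T$.

In a suitable orthonormal basis, $X_T$ therefore has at least $c_1s/2$ independent normal coordinates with variance at least $c_1^2/4$. Whatever its mean, each such coordinate $X$ satisfies $E\exp(-X^2/\delta)\le(2\delta/c_1^2)^{1/2}$. For $0<\delta\le c_1^2/2$, Markov's inequality gives

$$\Pr(\|X_T\|^2\le\delta s)\le e^s(2\delta/c_1^2)^{c_1s/4}.$$

Take $\delta=\tfrac12c_1^2(3e^2D)^{-4/c_1}$, which is at least $(\log n)^{-C}$. The sum of these probabilities over all possible $T$ is at most $\sum_{s\ge1}3^{-s}=1/2$. Since $|T|\ge|S_0|$, the result follows from (10). ∎

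## E Proof of theorem 2 and corollary 1

### E.1 The covariance matrices

We first show that, for every wavelet, the smallest eigenvalue of $\Sigma_\nu$ is at least a constant $c_0>0$. This eigenvalue is $\min_{|\zeta|=1}\|\operatorname{Im}(\zeta\psi_\nu)\|^2$. Let $\nu$ have level $j=J-m$.

If $m>m_0$, apply lemma 3(c) to $u=\zeta\psi_\nu$ and the cells of level $j+1$. This gives $\|\operatorname{Im}u\|\ge c\|\Delta^Nc_{j+1}\|_2$. Up to a shift and the factor $\zeta$, $c_{j+1}$ is the periodised filter $\tilde h$, which is non-zero and sums to zero. So the right-hand side is positive, and it is constant in $j$ once $2^{j+1}\ge3N$.

For the finitely many $m\le m_0$, it suffices to show that the generating polynomial

$$\tilde H(z^{2^{m-1}})\prod_{i=0}^{m-2}H(z^{2^i}),\qquad\tilde H(z)=\sum_l\tilde h_lz^l,$$

is not a multiple of a real polynomial. Call a zero *unbalanced* if its multiplicity differs from that of its conjugate. Both $H$ and $\tilde H$ have unbalanced zeros, with the same maximum value $\ell$ of $\big|\log|z|\big|$. By (3), $\ell>0$. Replacing $z$ by $z^{2^i}$ divides this maximum by $2^i$. Exactly one factor has argument $z$, so its extreme unbalanced zeros remain unbalanced in the product.

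### E.2 Proof of part (a)

We begin with the usual bound

$$R_{\rm MH}(g)\le CJ\{1+R_{\rm coef}(g)\}.\tag{11}$$

Taking the real part cannot increase the error, so we may sum the risks of the coefficients. Those that are always kept contribute $2^{j_0}$. Any other coefficient has risk at most $\min(|d_\nu|^2+1,\,2+2\lambda)$. If $|d_\nu|^2\ge c_0/\lambda$, this is at most $C\lambda\min(|d_\nu|^2,1)$.

If $|d_\nu|^2<c_0/\lambda$, the coefficient is kept only when the $\chi^2_2$ variable $Y=\varepsilon_\nu^T\Sigma_\nu^{-1}\varepsilon_\nu$ exceeds $(\lambda^{1/2}-\lambda^{-1/2})^2\ge\lambda-2$. As $|\varepsilon_\nu|^2\le Y$, its risk is at most

$$|d_\nu|^2+E\{Y\,I(Y>\lambda-2)\}=|d_\nu|^2+e\lambda/n.$$

Summing proves (11).

*Selection.* The variance term in the risk of $\operatorname{Re}P_Sy$ is

$$\operatorname{tr}\{(\operatorname{Re}P_S)^2\}=\tfrac12\{|S|+\operatorname{tr}(P_S\bar P_S)\}\in\big[|S|/2,\ |S|\big].\tag{12}$$

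Take the optimal $S$, and put $u=P_Sg$ and $x=g-\operatorname{Re}u$. Then $|S|+\|x\|^2\le2R$. Since $\|u\|\le\|g\|$,

$$\|\operatorname{Im}u\|^2\le\|g-u\|^2\le2\langle x,g\rangle\le C(Rn)^{1/2}.$$

For $\nu\notin S$ we have $d_\nu=\langle x,\psi_\nu\rangle-i\langle\operatorname{Im}u,\psi_\nu\rangle$. Using $\min(|z|^2,1)\le|z|^p$ and proposition 2(a),

$$R_{\rm coef}(g)\le|S|+2\|x\|^2+C(RJ)^{1-p/2}(Rn)^{p/4}\le CJR(n/R)^{p/4}.$$

The last step uses $R\le n+1$.

*Refitting.* Take the optimal $S$ and write $\Pi_Sg=\operatorname{Re}u$ with $u\in V(S)$. The rank of $\Pi_S$ lies between $|S|$ and $2|S|$, so $|S|+\|g-\operatorname{Re}u\|^2\le R$. Also $\|\operatorname{Re}u\|\le r\sqrt n$. Proposition 2(a) for real parts gives

$$R_{\rm coef}(g)\le2R+C(RJ)^{1-p/2}n^{p/2}\le CJR(n/R)^{p/2}.$$

In both cases (11) completes the proof. ∎

### E.3 Proof of part (b)

Let $l=\lfloor\gamma J\rfloor$ and $n'=n/2^l$. We first choose a signal $g'\in\mathcal G_{n'}$.

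For selection, take the signal of theorem 1. For refitting, take $g'=r\sqrt{n'}\operatorname{Re}\psi_{0,0}$ and use proposition 2(b) with $j=1$ and $S=\{(0,0)\}$. In either case $g'$ has at least $(n')^{\kappa\tau-o(1)}$ wavelet coefficients of modulus $t_n+J$ or more.

Let $g_n\in\mathcal G_n$ consist of $2^l$ consecutive copies of $g'$. Its coefficient at $(j+l,k)$ equals that of $g'$ at $(j,k\bmod2^j)$. Repeat the wavelets of the selected set in the same way. The projection of $g_n$ is then the repeated projection of $g'$, since $g'$ has mean zero. By theorem 1 and (12), $R_{\rm sel}(g_n)\le C2^lJ$ in the first case. In the second there is no bias, and $R_{\rm fit}(g_n)\le2^{l+1}$.

The set $S_0=\{\nu:|d_\nu|\ge t_n+J\}$ has at least $n^{\gamma+(1-\gamma)\kappa\tau-o(1)}$ members. With probability tending to one, $\max_\nu|\varepsilon_\nu|<J$, and then every $t_n$-rule keeps all of $S_0$. Proposition 3 gives the lower bound.

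Equation (5) follows from the case $\gamma=0$ together with part (a), letting $p$ decrease to $\tau$. ∎

### E.4 Proof of corollary 1

Put $\alpha=\tau/(4+2\tau)$, so that $\alpha<1/6$ and $\tau(1/4-\alpha/2)=\alpha$.

If $\lambda\le n^\alpha$, the estimator is an $n^{\alpha/2}$-rule. Use theorem 1 with $t=n^{\alpha/2}+J$, followed by proposition 3. The risk is at least $n^{\alpha-o(1)}$, while $R_{\rm sel}\le CJ$.

If $\lambda>n^\alpha$, let $P$ project onto the $2^{j_0}$ basis vectors that are always kept. Some diagonal entry of $P$ is at most $2^{j_0}/n$. Let $g$ be a spike of height $\tfrac12(c_0n^\alpha)^{1/2}$ at that coordinate. It has at most $CJ$ non-zero coefficients, so $R_{\rm sel}(g)\le CJ$.

When $\max_\nu|\varepsilon_\nu|<J$, every $\theta_\nu$ is at most $(\|g\|+J)^2/c_0<\lambda$. The estimate is then $\operatorname{Re}Py$, whose norm is $o(\|g\|)$. So the risk is at least $cn^\alpha$. ∎

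## F Proof of theorem 3

Let $\xi=\max_T\{\|\Pi_Te\|^2-4|T|\log(2n)\}$. Since $\Pi_T$ has rank at most $2|T|$, we have $E\exp(\|\Pi_Te\|^2/4)\le2^{|T|}$. Hence $E\exp(\xi/4)\le(1+1/n)^n$, and $E\xi\le4$ by Jensen's inequality.

Write $\ell_S=\|M_Sy-g\|^2$. For any fixed $S$, the definition of $\hat S$ gives

$$\ell_{\hat S}\le\ell_S+12(|S|-|\hat S|)\log(2n)+2\langle e,M_{\hat S}y-M_Sy\rangle.$$

The difference $M_{\hat S}y-M_Sy$ lies in the range of $\Pi_{\hat S\cup S}$. So the last term is at most

$$2\|\Pi_{\hat S\cup S}e\|\big(\ell_{\hat S}^{1/2}+\ell_S^{1/2}\big)\le\tfrac12\ell_{\hat S}+\ell_S+3\xi+12(|\hat S|+|S|)\log(2n).$$

Therefore $E\ell_{\hat S}\le4E\ell_S+48|S|\log(2n)+24$. For both choices of $M_S$ we have $|S|\le2E\ell_S$, as shown in section E.2. Minimising over $S$ completes the proof. ∎
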